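# Omnipredictors with Zero Constraint Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

Omnipredictors for constrained optimization (Hu, Livni-Navon, Reingold and Yang, ICML 2023) are trained before the loss and the constraints are chosen. Their post-processings compete with hypotheses that satisfy the constraints exactly, but may themselves violate the constraints by $\varepsilon$. We determine when this slack can be removed in the sense familiar from conformal prediction: on every distribution, the constraints must hold exactly for a fresh individual, with probabilities taken also over the finite training sample.

When the group sizes and base rates are known, this is possible with vanishing excess loss if and only if every action that the constraints permit in a group is also permitted to some rule that sees only the group. One predictor serves all such tasks. In particular, an unconstrained omnipredictor can be converted into one that satisfies equalized odds exactly, at excess loss $O(\varepsilon)$, using $\widetilde O(\varepsilon^{-2})$ samples per group and outcome. For tasks with condition number $\kappa$, the worst-case sample complexity of the conversion is $\widetilde\Theta(\kappa^2/\varepsilon^2)$. We also show that exact equalized odds and rank preservation together can force a learner to do no better than guessing.

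## 1 Introduction

A health system that trains a risk predictor may hand it to many clinics. Each clinic has its own costs for missed and unnecessary treatments, its own capacity, and its own fairness obligations. Hu, Livni-Navon, Reingold and Yang [HLRY23] showed that a single predictor can serve all of them. Extending the omnipredictors of [GKRSW22], they let each clinic solve its problem on a distribution simulated from the predictor. The solution has loss within $\varepsilon$ of the best feasible hypothesis in a class $\mathcal C$, and it violates each constraint by at most $\varepsilon$.

The second $\varepsilon$ allows the procedure to be biased. It may put the same group at a disadvantage every time it is run. We ask whether this $\varepsilon$ can be replaced by zero.

**Exact Feasibility.** A learned rule cannot be expected to satisfy a constraint such as equalized odds on every training sample [WGOS17]. We therefore use the standard by which conformal prediction is exact. Draw a training sample, run the learner, and apply its rule to a fresh individual. The learner is *exact* if the resulting joint law of group, outcome and action satisfies the constraints, whatever the data distribution. For statistical parity this can be achieved with ranks: the rank of a fresh score among sampled scores from the same group is uniform [VGS05, CS22].

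**Two Outcomes Are Harder than One.** Equalized odds asks one rule to match two distributions across groups, those of the positive and of the negative individuals. Ranking among the positives fixes the true positive rate, but leaves the false positive rate unknown. Correcting both requires dividing by the unknown gap between them. With a fixed number of samples, every expectation is a polynomial in the unknown probabilities, so this division cannot be performed exactly. Tightening the constraints by a safety margin does not help either, since they are equalities.

### 1.1 Our Contributions

We work with finite action sets and the group objectives and constraints of [HLRY23]. A *cell* is a group together with an outcome.

**Constructing Exact Omnipredictors.** We start from an unconstrained omnipredictor for each of $t$ groups. Using $O(\varepsilon^{-2}\log^2(t/\varepsilon))$ further samples per cell, we build a randomized predictor whose law in every cell is known exactly, apart from one scalar shared by all cells (Lemma 3.1). A downstream user solves a linear program and needs no more data. This gives the following results.

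1. Equalized odds holds exactly, with excess loss $4\varepsilon$, for any number of groups and actions (Theorem 4.1).
2. The same predictor is exact for every *anchored* task, with excess loss $5\kappa\varepsilon$, where $\kappa$ is a condition number of the constraints (Theorem 4.4). A task is anchored if every action it permits in a group is used by some feasible rule that sees only the group.

**Matching Lower Bounds.** If the constraints are not anchored, then for some objective no exact learner has vanishing excess loss, even if it knows the task in advance (Theorem 4.5). For anchored tasks, $\Omega(\kappa^2/\varepsilon^2)$ samples per cell are needed in the worst case to reach excess loss $\varepsilon$ (Theorem 4.6). For equalized odds, $\Omega(\varepsilon^{-2})$ samples are needed even if a violation of $\varepsilon$ is tolerated. Exactness thus costs only logarithmic factors for equalized odds, while for general constraints its cost is unbounded.

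**Exactness Conflicts with Rank Preservation.** Hu et al. also seek post-processings that are monotone in the prediction within each group. We give an example with an almost perfect predictor in which every such learner that is exact for equalized odds has error $1/2$ (Theorem 5.1).

### 1.2 Related Work

The constrained omnipredictors of [HLRY23], and those of [GGJKMR23] for intersecting groups, allow an additive violation. Near-optimal sample complexities for unconstrained omniprediction were obtained in [OKK25, GT25, NR26]. We use those predictors as a black box.

Hardt, Price and Srebro [HPS16] enforce equalized odds by mixing thresholds when the distribution is known. From $m$ samples per cell, Woodworth et al. [WGOS17] obtain violation of order $m^{-1/2}$. The distribution-free methods of [LZZ23, HZ24] meet a positive tolerance with high probability. The closest guarantee to ours is the rank-based demographic parity guarantee of Chzhen and Schreuder [CS22], which also averages over the training sample and controls one distribution per group. We know of no earlier exact learner with vanishing excess loss for equalized odds, even for one fixed loss.

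Removing a sampling error exactly is the theme of Bernoulli factories [KO94, NP05], which Dughmi et al. [DHKN17] used to remove an $\varepsilon$ from incentive constraints. That work inspired our question. Factories generally draw an unbounded number of samples, whereas our sample size is fixed.

Our proofs use several classical devices: truncated Neumann series with independently estimated factors, Rao–Blackwellization over random splits, Hoffman's error bound [Hof52], and Blackwell's comparison of experiments [Bla53]. Lemma B.1 is a variant of approximate comparison for two hypotheses [Tor70]; see [vR26] for a population-level theory with constraints. The proof of Theorem 4.5 follows the pattern of impossibility results in distribution-free inference [BS56].

## 2 Problem Setup

Let $X$ be a set of individuals, $g:X\to[t]$ a partition into groups, $A$ a finite action set, and $\mathcal D$ a distribution over $X\times\{0,1\}$. Cell $(i,y)$ has probability $\pi_{iy}>0$, and $P^i_y$ is the law of $x$ in that cell. We write $\Delta_A$ for the set of distributions over $A$, and $v_+=\max(v,0)$.

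We take $\pi$ to be known, much as [HLRY23] take the coefficients of their fairness constraints to be known. "Every distribution" means every choice of the laws $P^i_y$. The assumption is not needed for equalized odds, but it is needed in general (Claim C.1).

### 2.1 Constrained Loss Minimization Tasks

The *profile* $L(c)=(L^i_y)_{i,y}$ of a rule $c:X\to\Delta_A$ lists the law of the action in each cell. A function $f:[t]\times A\times\{0,1\}\to\mathbb R$ has expectation
$$f(L)=\sum_{i,y,a}\pi_{iy}L^i_y(a)f(i,a,y).$$
A *task* $T$ consists of an objective $f_0$ with values in $[0,1]$ and finitely many constraints $f_j(L)\le0$. The feasible profiles form a polytope $F_T\subseteq(\Delta_A)^{2t}$, which we assume is nonempty. For a class $\mathcal C$ of rules, let
$$\mathsf{opt}(T,\mathcal C)=\inf\{f_0(L(c)):c\in\mathcal C,\ L(c)\in F_T\}.$$
*Equalized odds* is the constraint $L^i_y=L^j_y$ for all $i,j,y$.

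### 2.2 Exact Learners

A learner receives $m$ independent samples from each cell and outputs a rule $\hat c$.

**Definition 2.1.** A learner is *exact* for $T$ if $\mathbb E[L(\hat c)]\in F_T$ on every distribution. The expectation is over the sample and the learner's coins.

Our learners can also work from $O((m+\log(t/\delta))/\min\pi_{iy})$ independent samples of $\mathcal D$, which fill every cell with probability $1-\delta$. If some cell is short, they output a feasible rule that depends only on the group. Exactness is preserved, because conditioning on the cell counts leaves the samples in each cell independent with law $P^i_y$.

### 2.3 Competitive Predictors

For a fixed group $i$ and a bounded function $h:X\to\mathbb R$, define
$$r(h)=(u(h),d(h))=\tfrac12\Big(\mathbb E_{P^i_1}h+\mathbb E_{P^i_0}h,\ \ \mathbb E_{P^i_1}h-\mathbb E_{P^i_0}h\Big).$$
This is the ROC point of $h$ in rotated coordinates. A *threshold test* of a predictor $p:X\to[0,1]$ is a function $\mathbf 1(p(x)>\theta)$ with $\theta\in\mathbb R$.

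**Definition 2.2.** The predictor $p$ is *$\varepsilon$-competitive* with $\mathcal C$ if the following holds in every group. For all $s\in[-1,1]$, $c\in\mathcal C$ and $B\subseteq A$, some threshold test $h$ satisfies
$$d(h)-s\,u(h)\ \ge\ d(c_B)-s\,u(c_B)-\varepsilon,\qquad\text{where }c_B(x)=\Pr_{a\sim c(x)}[a\in B].$$

Reweight the group so that both outcomes have probability $1/2$. Then $s\,u(h)-d(h)$ is the expectation of the cost-sensitive loss $h(x)(s+1-2y)$. So Definition 2.2 holds whenever $p$ is an ordinary omnipredictor in each reweighted group against the classifiers $c_B$. For a finite class of deterministic hypotheses, such a predictor can be learned from $\widetilde O((\log|\mathcal C|+|A|)/\varepsilon^2)$ samples per cell [NR26]; see also [OKK25, GT25]. From now on, $p$ is given.

For a pair $L=(L_0,L_1)$ of distributions on a finite set, we similarly write $u=(L_1+L_0)/2$ and $d=(L_1-L_0)/2$, and we identify $L$ with $(u,d)$. Its *value function* is
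$$V_L(s)=\sum_a(d_a-su_a)_+=\max_B\big(d(B)-s\,u(B)\big).$$
We call $L$ a *garbling* of a pair $Q$ if one randomized map $\tau$ satisfies both $\tau Q_0=L_0$ and $\tau Q_1=L_1$.

## 3 Our Approach

As in [HLRY23], the downstream user solves the task on a simulated distribution. The difference is that our simulation errs in only one direction, and this direction is known.

**Lemma 3.1.** *Let $\varepsilon,\delta\in(0,1/2)$ and $\xi=\varepsilon/t$. There are a set $S$ of $O(\varepsilon^{-1/2})$ signals and a polynomial-time algorithm that takes any predictor $p$ and*
$$m=O\big(\varepsilon^{-2}(\log^2(t/\varepsilon)+\log(1/\delta))\big)$$
*samples per cell, split into two parts. From the first part it computes distributions $Q^i_y\in\Delta_S$. Using the second part it computes a randomized predictor $\sigma:X\to\Delta_{S\cup\{\bot\}}$ that depends on $x$ only through $(g(x),p(x))$. Let $\nu$ put mass $1-\xi$ on $\bot$ and spread mass $\xi$ uniformly over $S$. The following hold on every distribution.*

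1. *For every value of the first part, there is $w\in[0,1]$ such that*
$$\mathbb E\big[L(\sigma)^i_y\mid\text{first part}\big]=w\,Q^i_y+(1-w)\,\nu\qquad\text{for all cells }(i,y).\tag{1}$$
2. *With probability at least $1-\delta$ over the first part, $w\ge1-2\varepsilon$ and*
$$V_{Q^i}(s)\ge d(h)-s\,u(h)-\varepsilon\tag{2}$$
*for all groups $i$, all threshold tests $h$, and all $s\in[-1,1]$.*

Given a task $T$, the user chooses $\tau:[t]\times(S\cup\{\bot\})\to\Delta_A$ by solving the linear program
$$\text{minimize } f_0(\tau Q)\qquad\text{s.t.}\qquad \tau Q\in F_T,\quad \tau\nu\in F_T.\tag{3}$$
Here $\tau_i=\tau(i,\cdot)$, and the profiles $\tau Q$ and $\tau\nu$ have entries $\tau_iQ^i_y$ and $\tau_i\nu$. The final rule $\hat c_T$ draws a signal from $\sigma(x)$ and applies $\tau_{g(x)}$.

The task may be chosen after training, provided the choice does not depend on the second part. By (1), the expected profile of $\hat c_T$ is $w\,\tau Q+(1-w)\,\tau\nu$. Hence, whenever (3) is feasible,
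$$\hat c_T\text{ is exact, and }\ \mathbb E[f_0(L(\hat c_T))\mid\text{first part}]\le\text{value of (3)}+(1-w).\tag{4}$$
The user never needs to know $w$.

We prove Lemma 3.1 in Appendix A. The proof has three ideas.

- We place target points slightly below each empirical ROC curve, inside triangles that do not overlap. Each target can then be adjusted without disturbing the others.
- We avoid division by clearing denominators. Each group reaches its targets exactly, up to a polynomial factor that is normally close to $1$. Multiplying by estimates of the other groups' factors produces the common factor $w$.
- Unbiased estimates of these polynomials can be huge on atypical samples, whereas $\sigma$ must always output probabilities. We use weights that suppress atypical samples without introducing bias.

## 4 Exact Omnipredictors and Their Limits

Proofs of the upper bounds are in Appendix B, and proofs of the lower bounds are in Appendix C. We call the event in Lemma 3.1(2) the *good event*. It does not depend on the task. The loss bounds in Theorems 4.1 and 4.4 are in expectation over the second part. Taking $\delta=\varepsilon$ turns them into unconditional bounds, at an additional loss of $\varepsilon$.

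**Theorem 4.1.** *Let $T$ be a task whose constraints are equalized odds. For every $p$, the learner $\hat c_T$ is exact. If $p$ is $\varepsilon$-competitive with $\mathcal C$, then on the good event its expected loss is at most $\mathsf{opt}(T,\mathcal C)+4\varepsilon$.*

The actions may be risk scores on a grid, in which case equalized odds holds at every threshold. Here $\pi$ enters (3) only through the objective, so an estimate of $\pi$ suffices.

We now turn to general constraints.

**Definition 4.2.** A profile is *blind* if $L^i_0=L^i_1$ for every $i$. A pair $(i,a)$ is *safe* for $T$ if some feasible blind profile gives action $a$ positive probability in group $i$. The task is *anchored* if every feasible profile is supported on safe pairs.

Blind profiles are exactly those of rules that see only the group. A task is anchored whenever some blind rule with full support is feasible. This covers statistical parity, equal opportunity, equalized odds, and all their combinations. For binary actions one may also add a budget $\Pr[a=1]\le b$ or $\Pr[a=1]=b$, with $0<b<1$.

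**Definition 4.3.** Let $T$ be anchored. Let $\gamma_T$ be the largest $\gamma$ such that some feasible blind profile gives every safe pair probability at least $\gamma$. Let $H_T$ be the least $H\ge1$ such that, for every $L=(u,d)\in F_T$ and $\alpha>0$, some $L'=(u',d')\in F_T$ satisfies
$$-(-d^i_a-\alpha)_+\le d'^{\,i}_a\le(d^i_a-\alpha)_+\quad\text{and}\quad\|L'^{\,i}_y-L^i_y\|_1\le H\alpha\qquad\text{for all }i,a,y.\tag{5}$$
The *condition number* of $T$ is $\kappa_T=H_T/\gamma_T$.

Thus $H_T$ measures how far a feasible profile must move when it gives up a little information about the outcome. The condition number depends only on the polytope $F_T$.

**Theorem 4.4.** *Let $T$ be anchored. Then $\kappa_T<\infty$, and for every $p$ the learner $\hat c_T$ is exact. If $p$ is $\varepsilon$-competitive with $\mathcal C$, then on the good event its expected loss is at most $\mathsf{opt}(T,\mathcal C)+5\kappa_T\varepsilon$.*

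The class of constraints cannot be enlarged.

**Theorem 4.5.** *For any constraints that are not anchored, there are a finite domain, an objective, a distribution, a feasible hypothesis $c$, and a number $b>0$ with the following property. For every $m$, every exact learner has expected loss at least $f_0(L(c))+b$.*

For example, require the precision of a classifier to be at least $0.9$, that is, $\mathbb E[a(0.9-y)]\le0$. If all base rates are below $0.9$, the proof shows that an exact learner never selects anyone, even when the outcome is perfectly predictable. So this single inequality cannot be enforced exactly by a useful learner, although the equalities of equalized odds can.

By Theorem 4.4, $\widetilde O(\kappa^2/\varepsilon^2)$ samples per cell give excess loss $\varepsilon$ on all tasks with $\kappa_T=O(\kappa)$. This is optimal in the worst case over such tasks.

**Theorem 4.6.** *Let $\kappa\ge1$ and $0<\varepsilon\le1/1600$. There are a predictor $p$, a class $\mathcal C$, and an anchored task with two groups, two actions and $\kappa_T\le4\kappa$, for which the following holds. If an exact learner has expected excess loss at most $\varepsilon$ whenever $p$ is $0$-competitive with $\mathcal C$, then*
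$$m\ge\frac{\kappa^2}{640000\,\varepsilon^2}.$$
*The bound with $\kappa=1$ also holds for equalized odds, even if the groups' expected true positive rates and expected false positive rates may each differ by $\varepsilon$.*

Exactness on average is compatible with the usual approximate guarantee for the realized predictor. With $\widetilde O(\varepsilon^{-3})$ samples per cell, with high probability, the realized profile of $\hat c_T$ is also within $O(\varepsilon)$ of the feasible profile $\tau Q$, for all anchored tasks at once (Remark A.4).

## 5 Interaction between Exactness and Rank Preservation

A rule with binary actions is *rank-preserving* if, within each group, its probability of action $1$ is a nondecreasing function of $p(x)$. Hu et al. [HLRY23] identify tasks for which this property costs nothing. In the example below it also costs nothing when the distribution is known. For an exact learner, however, it destroys all predictive value.

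Define the *two-bit family* as follows. The domain is $X=[2]\times\{0,1\}$, with $g(i,b)=i$ and $p(i,b)=b$. Every cell has probability $1/4$. In both cells of group $i$, the bit $b$ equals $y$ with probability $(1+J_i)/2$. The objective is the 0-1 loss.

**Theorem 5.1.** *Let $U\subseteq(0,1)^2$ be nonempty and open, and let $m$ be arbitrary. Suppose a learner always outputs a rank-preserving rule, and its expected profile satisfies equalized odds for all $(J_1,J_2)\in U$. Then its expected loss is $1/2$ throughout $U$. In contrast, each of these distributions admits a rank-preserving rule that satisfies equalized odds and has loss $(1-\min(J_1,J_2))/2$.*

Take $U=(1-\varepsilon,1)^2$. The learner is then promised that $p$ is within $\varepsilon/2$ of the true conditional probability, and it still does no better than guessing. The learner of Theorem 4.1 has loss $O(\varepsilon)$ on the same instances, so it must reverse ranks on some samples. The proof is in Appendix C.3.

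## References

[BS56] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.

[Bla53] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

[CS22] E. Chzhen and N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. *Ann. Statist.*, 2022. arXiv:2007.14265.

[DHKN17] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[GT25] I. Gibbs and R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769.

[GGJKMR23] I. Globus-Harris, V. Gupta, C. Jung, M. Kearns, J. Morgenstern and A. Roth. Multicalibrated regression for downstream fairness. *AIES*, 2023. arXiv:2209.07312.

[GKRSW22] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.

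[HPS16] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

[HZ24] X. Hou and L. Zhang. Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.

[HLRY23] L. Hu, I. Livni-Navon, O. Reingold and C. Yang. Omnipredictors for constrained optimization. *ICML*, 2023. arXiv:2209.07463.

[KO94] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.

[LZZ23] P. Li, J. Zou and L. Zhang. FaiREE: fair classification with finite-sample and distribution-free guarantee. *ICLR*, 2023. arXiv:2211.15072.

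[Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[NP05] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

[NR26] G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

[OKK25] P. Okoroafor, R. Kleinberg and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205.

[Tor70] E. Torgersen. Comparison of experiments when the parameter space is finite. *Z. Wahrsch. Verw. Gebiete*, 1970.

[vR26] B. van Rooyen. Beyond Blackwell: constrained data processing inequalities. arXiv:2611.00510.

[VGS05] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[WGOS17] B. Woodworth, S. Gunasekar, M. I. Ohannessian and N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017. arXiv:1702.06081.

## A Proof of Lemma 3.1

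Within a group, everything depends on $x$ only through $p(x)$, so we regard each $P^i_y$ as a law on $[0,1]$. Let $\|\cdot\|_{\mathrm K}$ denote Kolmogorov distance. Set
$$\lambda=\frac\varepsilon7,\qquad\rho=\frac\lambda{104},\qquad S=\big\{0,\dots,\lfloor\sqrt{26/\lambda}\rfloor\big\},$$
$$\eta=c_0(\varepsilon/t)^3,\qquad\ell=\lceil\log_2(1/\eta)\rceil,\qquad M=2\ell+2.$$
The absolute constant $c_0>0$ is small enough that
$$(1-\varepsilon)(1+\eta)^{2t}\le1-\frac\varepsilon2,\qquad12\eta|S|\le\varepsilon\xi,\qquad2t(2M+1)\eta\le\varepsilon.\tag{6}$$

We first prove two helper lemmas, then treat a single group, and finally combine the groups.

### A.1 Two Helper Lemmas

**Lemma A.1.** *Let $\varphi:[0,1]\to\mathbb R$ be concave and piecewise linear, with slopes in $[-1,1]$. In polynomial time one can select vertices $v_0,\dots,v_{K+1}$ of its graph, ordered from left to right and including both endpoints, such that:*

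1. *$\varphi$ exceeds the polygon through the selected vertices by at most $6\lambda$;*
2. *for $1\le k\le K$, the vertex $v_k$ lies at least $\lambda/13$ above the chord $v_{k-1}v_{k+1}$;*
3. *$K\le\sqrt{26/\lambda}$.*

*Proof.* The *gap* of a chord is the largest amount by which $\varphi$ exceeds it. Select the vertices to minimize the sum of $\lambda^2+\mathrm{gap}^2$ over consecutive chords. This is a shortest path problem.

Consider a selected chord with gap $\omega>0$, and let $\psi$ be $\varphi$ minus the chord. The concave function $\psi$ crosses each of the levels $\omega/4,\omega/2,3\omega/4$ twice. For each crossing, insert both endpoints of a linear piece of $\varphi$ containing it. Also insert a vertex at which $\psi=\omega$. This replaces the chord by at most 14 chords. The chosen linear pieces have gap zero. There are at most 8 other chords, and over each of them $\psi$ varies by at most $\omega/4$, so its gap is at most $\omega/4$. By optimality,
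$$\lambda^2+\omega^2\le14\lambda^2+\omega^2/2.$$
Hence $\omega\le6\lambda$.

Let $v_k$ have height $a_k$ above the chord $v_{k-1}v_{k+1}$, and let $\omega$ be the larger of the two adjacent gaps. Deleting $v_k$ creates a chord with gap at most $\omega+a_k$. By optimality, $(\omega+a_k)^2\ge\omega^2+\lambda^2$. Thus $a_k(12\lambda+a_k)\ge\lambda^2$, which gives $a_k\ge\lambda/13$.

Finally, $a_k$ is at most the horizontal length of $v_{k-1}v_k$ times the drop in the polygon's slope at $v_k$. The lengths sum to at most $1$ and the drops to at most $2$. By Cauchy–Schwarz, $K\sqrt{\lambda/13}\le\sum_k\sqrt{a_k}\le\sqrt2$. ∎

The next lemma supplies the weights.

**Lemma A.2.** *Let $\hat P$ be a finitely supported law on $[0,1]$. For some $n=O(\rho^{-2}\log(1/(\rho\eta)))$, there is a polynomial-time map from $2n$ points to a weight $G\in[0,1]$ and a law $\tilde P$ such that:*

1. *if the points are independent with any law $P$, then $\mathbb E[G\tilde P]=\mathbb E[G]\,P$;*
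2. *for every input, either $\|\tilde P-\hat P\|_{\mathrm K}\le\rho/2$ or $G\le\eta\rho/2$;*
3. *if $\|P-\hat P\|_{\mathrm K}\le\rho/16$, then $\mathbb E[G]\ge1-\eta$.*

*Proof.* Choose $n$ so that $q:=4n\exp(-n\rho^2/128)\le\eta\rho^2/8$. Split the points uniformly at random into two halves, with empirical laws $P'$ and $P''$. The split *passes* if $\|P'-\hat P\|_{\mathrm K}\le\rho/8$. Taking probabilities over the split only, define
$$G=\Pr[\text{pass}],\qquad\tilde P=\mathbb E[P''\mid\text{pass}].$$
If $G=0$, set $\tilde P=\hat P$.

When the points are independent, so are the two halves. Hence $\mathbb E[G\tilde P]=\mathbb E[\mathbf 1(\text{pass})P'']=\mathbb E[G]\,P$. This proves item 1. Item 3 follows from Claim D.3(1) applied to $P'$.

For item 2, fix the input. The difference $P'-P''$ is twice the difference between $P'$ and the empirical law of all $2n$ points. By Claim D.3(2) and a union bound over at most $2n$ thresholds, $\Pr[\|P'-P''\|_{\mathrm K}>\rho/8]\le q$. Therefore, when $G>0$,
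$$\|\tilde P-\hat P\|_{\mathrm K}\le\mathbb E\big[\|P''-\hat P\|_{\mathrm K}\mid\text{pass}\big]\le\frac\rho4+\frac qG.$$
If the left side exceeds $\rho/2$, then $G\le4q/\rho\le\eta\rho/2$.

To compute the map, sort the points. Passing imposes upper and lower bounds on the number of first-half points in prefixes of the sorted list. Dynamic programming counts the passing splits, and also those that put a specified point in the second half. These counts determine $G$ and $\tilde P$. ∎

### A.2 The Simulated Distribution

The first part has $O(\rho^{-2}\log(t/\delta))$ samples per cell, with empirical laws $\hat P^i_y$. By Claim D.3(1), with probability at least $1-\delta$,
$$\|\hat P^i_y-P^i_y\|_{\mathrm K}\le\rho/16\quad\text{for all cells.}\tag{7}$$
We condition on an arbitrary value of the first part, and use (7) only where stated.

Fix a group and omit its index. Let $\hat r=(\hat u,\hat d)$ be the analogue of $r$ under $(\hat P_0,\hat P_1)$. Let $\varphi$ be the upper concave envelope of the points $\hat r(h)$ over threshold tests $h$. It runs from $(0,0)$ to $(1,0)$. Its slopes lie in $[-1,1]$, since $|\hat d|\le\min(\hat u,1-\hat u)$.

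Apply Lemma A.1. The selected vertices have the form $v_k=\hat r(b_k)$, for threshold tests
$$0=b_0\le b_1\le\dots\le b_{K+1}=1.$$
For $1\le k\le K$, let $\triangle_k$ be the triangle with vertices $(v_{k-1}+v_k)/2$, $v_k$ and $(v_k+v_{k+1})/2$. Define the *target* $z_k=v_k-(0,2\rho)$. All three sides of $\triangle_k$ have slope in $[-1,1]$, and $v_k$ lies at least $\lambda/26=4\rho$ above the base. It follows that
$$z_k+[-\rho,\rho]^2\subseteq\triangle_k.\tag{8}$$

For $\zeta\in\mathbb R^2$, let $h_{k,\zeta}:X\to\mathbb R$ depend affinely on $\zeta$ and equal $(b_{k-1}+b_k)/2$, $b_k$ and $(b_k+b_{k+1})/2$ at the three vertices. Then $\hat r(h_{k,\zeta})=\zeta$. If $\zeta\in\triangle_k$, then $h_{k,\zeta}$ is a mixture of threshold tests lying between $(b_{k-1}+b_k)/2$ and $(b_k+b_{k+1})/2$. Consequently,
$$\zeta_k\in\triangle_k\text{ for all }k\quad\Longrightarrow\quad0\le h_{1,\zeta_1}\le\dots\le h_{K,\zeta_K}\le1.\tag{9}$$

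Consider the random signal in $\{0,\dots,K\}$ that, given $x$, is smaller than $k$ with probability $h_{k,z_k}(x)$. Define $Q_y$ to be its law under $\hat P_y$. Under $Q$, the set $\{0,\dots,k-1\}$ has coordinates $(u,d)=z_k$. The empty set and the full set have coordinates $v_0$ and $v_{K+1}$. By Lemma A.1(1), every threshold test $h$ satisfies
$$V_Q(s)\ge\hat d(h)-s\,\hat u(h)-6\lambda-2\rho.$$
Under (7), replacing $\hat r$ by $r$ costs at most $\rho/8$. Since $6\lambda+3\rho\le\varepsilon$, this proves (2).

### A.3 Exact Simulation in One Group

**Lemma A.3.** *Using $2nM$ fresh samples from each of the group's two cells, one can compute $W\in\mathbb R$ and $N:X\to\mathbb R^S$ such that:*

1. *on every distribution, $\mathbb E\,\mathbb E_{x\sim P_y}N(x)=\mathbb E[W]\,Q_y$ for $y=0,1$;*
2. *on every sample, $-2\eta\le W\le1+\eta$, and the entries of $N(x)$ lie in $[-6\eta,2]$ and sum to $W$;*
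3. *under (7), $\mathbb E[W]\ge(1-\eta)^{2M+1}$.*

*Proof.* If $K=0$, take $W=1$ and let $N(x)$ be the point mass at $0$. Assume now that $K\ge1$.

Form $M$ batches, each with $2n$ points from each cell. In batch $j$, apply Lemma A.2 to each cell, with reference law $\hat P_y$. Let $G_j$ be the product of the two weights. Let $r_j=(u_j,d_j)$ be the analogue of $r$ under the two resulting laws. Put $G=\prod_jG_j$.

By Lemma A.2(1) and independence of the two cells, $\mathbb E[G_jr_j]=\mathbb E[G_j]\,r$. The batches are independent. So any expression $Z$ that is affine in each $r_j$ separately satisfies
$$\mathbb E[G\,Z(r_1,\dots,r_M)]=\mathbb E[G]\,Z(r,\dots,r).\tag{10}$$

*Construction.* Let $b=b_1$ and $\hat J=\hat d(b)$. By Lemma A.1(2) and $\varphi\ge0$, we have $\hat J\ge\rho$. For $1\le j\le\ell$, put $q_j=1-d_{\ell+1+j}(b)/\hat J$, and define
$$\Phi=1-q_1\cdots q_\ell,\qquad\Psi=\frac1{\hat J}\sum_{j=0}^{\ell-1}q_1\cdots q_j.$$

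Fix $k\in[K]$, and abbreviate $z=z_k$ and $h_\zeta=h_{k,\zeta}$. The map $e_j(\zeta)=r_j(h_\zeta)-\zeta$ is affine. Denote its linear part by $\dot e_j$. Define
$$\zeta^0=z,\qquad\zeta^j=z-e_j(\zeta^{j-1})\quad(1\le j\le\ell),$$
$$R=(R_u,R_d)=(-\dot e_1)\cdots(-\dot e_\ell)\big(-e_{\ell+1}(z)\big).$$
The iteration approaches a point whose test hits the target, and $R$ estimates the remaining error. The corrected test is
$$\tilde h_k=\Phi\cdot(h_{\zeta^\ell}+R_u)+\Psi R_d\cdot\big(b-u_M(b)\big).\tag{11}$$
Set $\tilde h_0=0$ and $\tilde h_{K+1}=\Phi$. The output is
$$W=G\Phi,\qquad N(x)_k=G\big(\tilde h_{k+1}(x)-\tilde h_k(x)\big)\quad(0\le k\le K),$$
with all other entries of $N(x)$ equal to zero. The entries sum to $W$.

*Item 1.* The quantities $h_{\zeta^\ell}$ and $R$ use batches $1,\dots,\ell+1$. The quantities $\Phi$ and $\Psi$ use batches $\ell+2,\dots,2\ell+1$, and $u_M(b)$ uses the last batch. Each is affine in every batch separately, so the same is true of (11). We may therefore apply (10).

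Set every $r_j$ equal to $r$. All the $q_j$ become $q=1-d(b)/\hat J$, and
$$\Psi\,d(b)=(1-q)\sum_{j<\ell}q^j=\Phi.$$
All the $e_j$ become one map $e$. Continuing the iteration for one more step gives
$$z-r(h_{\zeta^\ell})=\zeta^{\ell+1}-\zeta^\ell=(-\dot e)^\ell(\zeta^1-\zeta^0)=R.$$
Since $r(1)=(1,0)$ and $r(b-u(b))=(0,d(b))$, we obtain
$$r(\tilde h_k)=\Phi\,r(h_{\zeta^\ell})+\Phi\cdot(R_u,0)+\Phi\cdot(0,R_d)=\Phi z.$$
These identities are algebraic and hold whether or not the iteration converges.

Returning to the random batches, (10) yields $\mathbb E[r(G\tilde h_k)]=\mathbb E[W]\,z_k$. The pair $r(h)$ determines both $\mathbb E_{P_0}h$ and $\mathbb E_{P_1}h$ linearly. Hence
$$\mathbb E\,\mathbb E_{P_y}[G\tilde h_k]=\mathbb E[W]\,Q_y(\{0,\dots,k-1\}).$$
This also holds for $k=0$ and $k=K+1$. Taking differences proves item 1.

*Item 2.* Call a batch *good* if both of its laws are within $\rho/2$ of their reference laws, and *bad* otherwise. Let $\Lambda_j=1$ for a good batch and $\Lambda_j=2/\rho$ for a bad one. For every mixture $h$ of threshold tests,
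$$\|r_j(h)-\hat r(h)\|_\infty\le\Lambda_j\rho/2.\tag{12}$$
Let $\Lambda'=\prod_{j\le\ell+1}\Lambda_j$, $\Lambda''=\prod_{j>\ell+1}\Lambda_j$, and $\Lambda=\Lambda'\Lambda''$.

We use the following elementary fact. If a real affine function has absolute value at most $C$ on $z+[-\rho,\rho]^2$, then its gradient has $\ell_1$ norm at most $C/\rho$. Moreover, its absolute value is at most $aC$ on $z+[-a\rho,a\rho]^2$ for every $a\ge1$.

By (8) and (12), this fact applies to each coordinate of $e_j$ with $C=\Lambda_j\rho/2$. Thus $\|\dot e_j\|_{\infty\to\infty}\le\Lambda_j/2$, and by induction
$$\|\zeta^j-z\|_\infty\le\Lambda_1\cdots\Lambda_j\,\rho/2.$$
The fact also applies to $\zeta\mapsto h_\zeta(x)$ with $C=1$. We conclude that
$$|h_{\zeta^\ell}|\le\Lambda',\qquad\|R\|_\infty\le2^{-\ell}\Lambda'\rho/2.$$
By (12) and $\hat J\ge\rho$, we have $|q_j|\le\Lambda_{\ell+1+j}/2$. Hence
$$|\Phi-1|\le2^{-\ell}\Lambda'',\qquad|\Phi|\le2\Lambda'',\qquad|\Psi|\le2\Lambda''/\rho.$$
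Substitute these bounds into (11), and use $|b-u_M(b)|\le1$ and $2^{-\ell}\le\eta$. This gives
$$|\tilde h_k-h_{\zeta^\ell}|\le3\eta\Lambda,\qquad|\Phi-1|\le\eta\Lambda.\tag{13}$$

Suppose all batches are good. Then $\Lambda=1$, and $\zeta^\ell\in\triangle_k$ for each $k$. By (9) and (13), the entries of $N(x)$ lie in $[-6\eta,1+6\eta]$, and $0\le W\le1+\eta$.

Suppose some batch is bad. A bad batch has $G_j\Lambda_j\le\eta$ by Lemma A.2(2), and a good batch has $G_j\Lambda_j\le1$. So $G\Lambda\le\eta$. By (13), $|\tilde h_k|\le2\Lambda$ for all $0\le k\le K+1$. Hence $|W|\le2\eta$, and every entry of $N(x)$ has absolute value at most $4\eta$. This proves item 2.

*Item 3.* By (10), $\mathbb E[W]=\mathbb E[G](1-q^\ell)$. Under (7), $|q|\le1/2$, and Lemma A.2(3) gives $\mathbb E[G]\ge(1-\eta)^{2M}$. ∎

### A.4 Combining the Groups

*Proof of Lemma 3.1.* Run Lemma A.3 twice in each group, on disjoint samples. Keep $(W_i,N_i)$ from the first run and $W_i'$ from the second. This uses $4nM=O(\varepsilon^{-2}\log^2(t/\varepsilon))$ samples per cell. For $x$ in group $i$, define
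$$\Omega_i=(1-\varepsilon)\prod_{j\ne i}W_j\prod_{j=1}^tW_j',\qquad\sigma(x)=\Omega_iN_i(x)+(1-\Omega_iW_i)\,\nu.$$

We first check that $\sigma(x)$ is a distribution on every sample. Its entries sum to $1$. By (6), $|\Omega_i|\le1$ and $\Omega_iW_i\le1-\varepsilon/2$. If $\Omega_i<0$, then one of its factors is negative, so $|\Omega_i|\le2\eta$. Whatever the sign of $\Omega_i$, every entry of $\Omega_iN_i(x)$ is therefore at least $-6\eta$. The second term is nonnegative and gives each signal in $S$ mass at least $\varepsilon\xi/(2|S|)\ge6\eta$. Thus $\sigma(x)$ is nonnegative.

The variable $\Omega_i$ is independent of $(W_i,N_i)$. So Lemma A.3(1) gives (1) with
$$w=\mathbb E[\Omega_i]\,\mathbb E[W_i]=(1-\varepsilon)\prod_{j=1}^t(\mathbb E[W_j])^2.$$
This number is the same for all cells, and it lies in $[0,1]$ by (6). Under (7), Lemma A.3(3) and (6) give $w\ge(1-\varepsilon)^2\ge1-2\varepsilon$. Inequality (2) was proved in Appendix A.2. ∎

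**Remark A.4 (the realized predictor).** Use $\rho'=\rho/|S|$ in place of $\rho$ in Lemma A.2, in (7), and in the definition of a good batch. Take $\eta=c_0(\varepsilon\delta/t)^3$. The proof above still applies, now with $\widetilde O(\varepsilon^{-3})$ samples per cell.

Under (7), the product of all $4tM$ weights has expectation at least $1-\varepsilon\delta$. By Markov's inequality, it is at least $1-\varepsilon$ with probability at least $1-\delta$. In that case every batch is good, so $\|r(h_{k,\zeta^\ell})-z_k\|_\infty\le\rho'$ for every group and every $k$. Applying (13) and summing over the signals gives
$$\|L(\sigma)^i_y-Q^i_y\|_1=O\big(\varepsilon+|S|(\rho'+\eta)\big)=O(\varepsilon).$$
Post-processing cannot increase this distance.

## B Proofs of the Upper Bounds in Section 4

If $T$ has a feasible blind profile, then (3) is feasible: let $\tau$ ignore the signal. Exactness then follows from (4), and it remains to bound the value of (3).

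Assume the good event, and suppose $p$ is $\varepsilon$-competitive. Put $\alpha=2\varepsilon$. Let $L$ be the profile of any feasible $c\in\mathcal C$. By Definition 2.2 and (2),
$$V_{L^i}(s)\le V_{Q^i}(s)+\alpha\qquad\text{for all }i\text{ and all }s\in[-1,1].\tag{14}$$
For $s\in[0,1]$, write $V^\pm_{(u,d)}(s)=\sum_a(\pm d_a-su_a)_+$.

**Lemma B.1.** *Suppose two pairs $(u,d)$ and $Q$ satisfy $V_{(u,d)}\le V_Q+\alpha$ on $[-1,1]$. Let $d'$ sum to zero and satisfy $V^\pm_{(u,d')}\le(V^\pm_{(u,d)}-\alpha)_+$ on $[0,1]$, for both signs. Then $(u,d')$ is a garbling of $Q$.*

*Proof.* At $s=1$ the assumption gives $|d'_a|\le u_a$, so $(u,d')$ is a pair of distributions. Every pair satisfies $V(s)=V^+(s)$ and $V(-s)=s+V^-(s)$ for $s\in[0,1]$. Hence $V^\pm_{(u,d)}-\alpha\le V^\pm_Q$. Since $V^\pm_Q\ge0$, we get $V^\pm_{(u,d')}\le V^\pm_Q$. Claim D.1 completes the proof. ∎

### B.1 Proof of Theorem 4.1

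Constant rules satisfy equalized odds, so the learner is exact. Since $L$ satisfies equalized odds, all the pairs $L^i$ equal one pair $(u,d)$.

Both $V^+_{(u,d)}$ and $V^-_{(u,d)}$ decrease continuously from $\|d\|_1/2$ to $0$ on $[0,1]$. Let $\alpha'=\min(\alpha,\|d\|_1/2)$, and choose $s_\pm$ with $V^\pm_{(u,d)}(s_\pm)=\alpha'$. Obtain $d'_a$ by clipping $d_a$ to the interval $[-s_-u_a,\ s_+u_a]$. This removes mass $\alpha'$ from each sign. So $d'$ sums to zero, $\|d'-d\|_1\le2\alpha$, and
$$V^\pm_{(u,d')}=\big(V^\pm_{(u,d)}-\alpha\big)_+.$$
By (14) and Lemma B.1, there are maps $\tau_i:S\to\Delta_A$ with $\tau_iQ^i=(u,d')$ for every $i$. The profile $\tau Q$ satisfies equalized odds. In each cell it is within total variation distance $\alpha$ of $L$, so $f_0(\tau Q)\le f_0(L)+2\varepsilon$.

It remains to define $\tau_i(\bot)$. Let $\mu_i$ be the image of the uniform distribution on $S$ under $\tau_i$, and let $\mu=\frac1t\sum_i\mu_i$. Since $\xi\le1/t$, the vector
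$$\tau_i(\bot)=\frac{\mu-\xi\mu_i}{1-\xi}$$
is a distribution. With this choice $\tau_i\nu=\mu$ for every $i$, so $\tau\nu$ satisfies equalized odds. The value of (3) is therefore at most $\mathsf{opt}(T,\mathcal C)+2\varepsilon$, and (4) completes the proof. ∎

### B.2 Proof of Theorem 4.4

Averaging one feasible blind profile for each safe pair shows that $\gamma_T>0$. Let $(\mu,0)$ be a feasible blind profile attaining $\gamma_T$. Its existence gives exactness.

Consider the linear system in $L'$ formed by $L'\in F_T$ and the bounds on $d'$ in (5). Its matrix depends only on $T$. It is feasible, since $(\mu,0)$ satisfies it. The profile $L$ violates each of its inequalities by at most $\alpha$. These statements hold for every $L\in F_T$ and $\alpha>0$, so Claim D.2 gives $H_T<\infty$.

Let $\beta=\kappa_T\alpha$. If $\beta\ge1$, the claimed loss bound is trivial. So assume $\beta<1$, which implies $\xi\le\varepsilon<\gamma_T$. Take $L'=(u',d')$ as in (5). In each group, for $s\in[0,1]$,
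$$\sum_a(\pm d'_a-su_a)_+\le\sum_a(\pm d_a-su_a-\alpha)_+\le\big(V^\pm_{(u,d)}(s)-\alpha\big)_+.$$
By (14) and Lemma B.1, $(u^i,d'^{\,i})$ is a garbling of $Q^i$. Now consider the feasible profile
$$L''=(1-\beta)L'+\beta(\mu,0)=(1-\beta)(u,d')+\beta\Big(\mu+\frac{1-\beta}\beta(u'-u),\ 0\Big).$$
Because $T$ is anchored, $u'-u$ vanishes outside the safe pairs. Its entries sum to zero in each group, and they have absolute value at most $H_T\alpha=\beta\gamma_T$. Hence the last pair in the display is a valid blind profile.

The garblings of $Q^i$ form a convex set containing all blind pairs. Therefore $L''=\tau Q$ for some maps $\tau_i:S\to\Delta_A$. These maps use only safe actions on signals in the support of $Q^i_0+Q^i_1$, and we choose them to do so on the other signals as well.

Let $\bar\tau_i$ be the image of the uniform distribution on $S$ under $\tau_i$. Since $\xi<\gamma_T$, the vector $\tau_i(\bot)=(\mu^i-\xi\bar\tau_i)/(1-\xi)$ is a distribution. It gives $\tau\nu=(\mu,0)\in F_T$. Thus the value of (3) is at most
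$$f_0(L'')\le f_0(L)+\frac{H_T\alpha}2+\beta\le f_0(L)+3\kappa_T\varepsilon.$$
By (4), the expected loss is at most $\mathsf{opt}(T,\mathcal C)+3\kappa_T\varepsilon+2\varepsilon$. Since $\kappa_T\ge1$, the theorem follows. ∎

## C Counterexamples

### C.1 Anchoring Is Necessary

*Proof of Theorem 4.5.* Let $L\in F_T$ give positive probability to a pair $(i^*,a^*)$ that is not safe. Take $X=[t]\times A$ with $g(i,a)=i$. Under $\mathcal D$, the second coordinate has law $L^i_y$ in cell $(i,y)$. The hypothesis $c(i,a)=a$ has profile $L$. Let the objective be $0$ when action $a^*$ is taken in group $i^*$, and $1$ otherwise. Then $f_0(L)=1-b$ for some $b>0$.

Let $\mathcal D'$ use the law $(L^i_0+L^i_1)/2$ in both cells of group $i$. Under $\mathcal D'$ every rule has a blind profile. The expected profile of an exact learner is then feasible and blind, so it gives $(i^*,a^*)$ probability zero.

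It follows that, for every sample and every point $x$ of group $i^*$ that have positive probability under $\mathcal D'$, the learner almost surely does not take action $a^*$ at $x$. Every sample or point that has positive probability under $\mathcal D$ also has positive probability under $\mathcal D'$. So the learner's expected loss under $\mathcal D$ is $1$. ∎

### C.2 The Sample Complexity Is Tight

We use the two-bit family of Section 5, with $\mathcal C$ the class of all randomized rules. If $J_1,J_2\ge0$, then threshold tests of $p$ are optimal for all cost-sensitive losses, so $p$ is $0$-competitive.

Identify a rule with its probability $c(i,b)$ of action $1$, and put $h_i=c(i,1)-c(i,0)\in[-1,1]$. Let $I_i$ be the true positive rate minus the false positive rate in group $i$. Then
$$I_i=J_ih_i,\qquad\text{loss}=\frac12-\frac{I_1+I_2}4.\tag{15}$$
Equalized odds implies $I_1=I_2$. For a learner, bars denote expectations over its sample and coins.

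*Proof of Theorem 4.6.* The task has the constraint $\kappa I_1=I_2$. All blind profiles are feasible, so it is anchored with $\gamma_T=1/2$. To satisfy (5), keep $u$ and multiply both $d^1$ and $d^2$ by $(1-\alpha/|d^1_1|)_+$. If $d^1=0$, no change is needed. This shows $H_T\le2\kappa$, so $\kappa_T\le4\kappa$.

We use only the weaker assumption $|\kappa\bar I_1-\bar I_2|\le2\varepsilon$, which also covers the statement about equalized odds. Let
$$J_2=\frac12,\qquad J_1=\frac{1/2+\theta}\kappa,\qquad\theta\in[0,1/4].$$
Consider the rule that outputs $b$ in group 2, and $b$ flipped with a suitable probability in group 1. It attains $I_2=1/2$ and $I_1=1/(2\kappa)$. It is feasible, and for $\kappa=1$ it satisfies equalized odds. By (15), the learner must therefore have
$$\bar I_1+\bar I_2\ge\tfrac12(1+1/\kappa)-4\varepsilon.$$
Together with $\bar I_2\le1/2$ and $|\kappa\bar I_1-\bar I_2|\le2\varepsilon$, this gives
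$$\tfrac12-6\varepsilon\le\kappa\bar I_1=(\tfrac12+\theta)\bar h_1\le\tfrac12+2\varepsilon.$$
So the nonnegative statistic $1-h_1$ has an expectation $F(\theta)$ satisfying
$$\theta-2\varepsilon\le F(\theta)\le2\theta+12\varepsilon.\tag{16}$$

The sample depends on $\theta$ only through the $2m$ independent indicators of $b=y$ in group 1. Their mean is $q_\theta=\frac12+\frac{1/2+\theta}{2\kappa}\in[\frac12,\frac78]$. Fix $\theta=400\varepsilon$, and let
$$B=\sqrt{q_0q_\theta}+\sqrt{(1-q_0)(1-q_\theta)},\qquad q'=\sqrt{q_0q_\theta}/B.$$
The log-odds of $q'$ is the average of the log-odds of $q_0$ and $q_\theta$. Log-odds is increasing and convex on $[1/2,1)$. Hence $q'=q_{\theta'}$ for some $\theta'\in[\theta/2,\theta]$.

The probability of each sample under $\theta'$ equals $B^{-2m}$ times the geometric mean of its probabilities under $0$ and $\theta$. By Cauchy–Schwarz,
$$F(\theta')^2\le B^{-4m}F(0)F(\theta).$$
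By (16), $198^2\le B^{-4m}\cdot12\cdot812$, and so $4m\ln(1/B)\ge1$. On the other hand,
$$1-B=\tfrac12\big(\sqrt{q_\theta}-\sqrt{q_0}\big)^2+\tfrac12\big(\sqrt{1-q_\theta}-\sqrt{1-q_0}\big)^2\le\tfrac54(q_\theta-q_0)^2=\frac{5\theta^2}{16\kappa^2}.$$
Thus $\ln(1/B)\le2(1-B)\le\theta^2/\kappa^2$. We conclude that $m\ge\kappa^2/(4\theta^2)=\kappa^2/(640000\,\varepsilon^2)$. ∎

### C.3 Rank Reversals Are Necessary

*Proof of Theorem 5.1.* Run the learner on the two-bit family for all $J\in(-1,1)^2$. There are finitely many samples, and the probability of each is a polynomial in $J$. Hence $\bar h_1(J)$ and $\bar h_2(J)$ are polynomials. Every sample has positive probability when $J\in U$, so the output is rank-preserving on every sample. Both polynomials are therefore nonnegative on all of $(-1,1)^2$.

Equalized odds gives
$$J_1\bar h_1(J)=J_2\bar h_2(J)$$
on the open set $U$, and hence identically. Where $J_1>0>J_2$, the left side is nonnegative and the right side is nonpositive. So both sides vanish on an open set, and hence identically. By (15), the expected loss is $1/2$.

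For the last statement, let $J_*=\min(J_1,J_2)$. In group $i$, output $b$ with probability $J_*/J_i$, and otherwise output a fair coin. This rule is rank-preserving, and both of its error rates equal $(1-J_*)/2$ in both groups. ∎

### C.4 Knowing the Cell Probabilities Is Necessary in General

**Claim C.1.** *Consider the two-bit family with $J_1=J_2=1$, but with unknown positive cell probabilities $\pi$. Suppose a learner uses a fixed number of independent samples of $\mathcal D$, and its expected profile satisfies both equalized odds and statistical parity for every $\pi$. Then for uniform $\pi$ its expected loss is $1/2$, although a feasible rule has loss $0$.*

*Proof.* Let $\bar I(\pi)$ be the common expected difference between the true and false positive rates. It is a polynomial in $\pi$. Under equalized odds, the two groups' selection rates differ by $\bar I(\pi)$ times the difference of their base rates. So $\bar I$ vanishes whenever the base rates differ, and by continuity it vanishes everywhere. For uniform $\pi$ the loss is then $1/2$ by (15), whereas the rule $c(i,b)=b$ is feasible and has loss $0$. ∎

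## D Helper Claims

The following results are standard.

**Claim D.1** (Blackwell's theorem for two hypotheses [Bla53]; see also [Tor70]). *Let $L$ and $Q$ be pairs of distributions on finite sets. Then $L$ is a garbling of $Q$ if and only if $V_L(s)\le V_Q(s)$ for every $s\in[-1,1]$.*

**Claim D.2** ([Hof52]). *For every real matrix $\mathsf M$ there is $H<\infty$ with the following property. For every $v$ such that $\{z:\mathsf Mz\le v\}$ is nonempty, and every $z_0$, some $z$ in this set satisfies $\|z-z_0\|_1\le H\|(\mathsf Mz_0-v)_+\|_\infty$.*

**Claim D.3.** *Let $a>0$.*

1. *([Mas90].) The empirical law of $n$ independent draws from a law on $\mathbb R$ is at Kolmogorov distance more than $a$ from that law with probability at most $2e^{-2na^2}$.*
2. *([Hoe63].) The average of $n$ numbers drawn without replacement from a finite list in $[0,1]$ differs from the list's average by more than $a$ with probability at most $2e^{-2na^2}$.*
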